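# Semantically-Secure Encryption Achieving the Secrecy Capacity against Local and Constant-Depth Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiretap encryption is meant to rest on one assumption, that the adversary's channel is noisier than the receiver's. Known explicit schemes of optimal rate assume much more about that channel, such as memorylessness or symmetry. Some further assumption is unavoidable, since an unrestricted channel can run the decryption algorithm. We show that a mild limit on the channel's complexity suffices.

Let the receiver have a binary-input symmetric memoryless channel of capacity $C_R$. Suppose that $C_An+o(n)$ bits, where $C_A<C_R$, can be conveyed over the adversary's channel on $n$ input bits only with negligible probability. Suppose also that this channel has $O(n)$ output bits and that, once its noise is fixed, either each output bit is determined by $n^{1-\gamma}$ adaptive probes to the ciphertext, for a constant $\gamma>0$, or the output is computed by a polynomial-size constant-depth circuit. We give one explicit polynomial-time scheme that is semantically secure against all such channels and has the optimal rate $C_R-C_A$. The noise may be arbitrarily correlated and the adversary is computationally unbounded. The scheme uses no key, shared seed or hardness assumption, and it uses an error-correcting code as a black box on short segments.

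## 1 Introduction

The promise of Wyner's wiretap channel [29] is privacy from a single physical fact: the adversary hears the transmission less well than the receiver does. Bellare and Tessaro [6] gave a polynomial-time, semantically-secure scheme of optimal rate for this setting. Their theorem assumes that the adversary's channel is symmetric and memoryless.

But the adversary builds her own equipment. It may mix distant symbols, respond nonlinearly, lose synchronization, or use some symbols to decide where to look for others. A designer may be able to bound how much information reaches her, but can hardly know how it is processed on the way. This paper gives a scheme of optimal rate that needs only such a bound and a mild limit on the complexity of the processing.

**The wiretap model.** The sender applies a randomized encryption function to her message and obtains an $n$-bit ciphertext. The receiver sees it through a channel $\mathsf{ChR}$ and the adversary through a channel $\mathsf{ChA}$. Nothing is shared in advance. Any seed that the scheme uses must travel inside the ciphertext, where $\mathsf{ChA}$ can act on it.

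**Requirements.** The receiver must recover the message, and any two messages must give the adversary statistically close views. The latter is distinguishing (DS) security, which is equivalent to semantic security [7].

We give "noisier" its operational meaning. A channel is *$(\ell,\varepsilon)$-bounded* if no code conveys $\ell$ random bits over it with success probability above $\varepsilon$. Boundedness alone cannot give security. The channel that simulates $\mathsf{ChR}$, decrypts and outputs one message bit conveys almost nothing, yet it breaks the scheme. The question is how large a class of bounded channels one explicit scheme can withstand without losing rate.

**Previous work.** Modular schemes combine a code with a seeded hash function [20, 6, 27, 28]. Semantic security is obtained with a long seed, which is sent once and reused over many blocks. This requires every block to be noisy. A channel that copies the seed and the first block and erases the rest reveals part of the message, although its output is a vanishing fraction of the ciphertext. Explicit schemes are also known for several structured channels with memory or adversarial states [10, 11, 18].

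Channels of low complexity have been studied in leakage-resilient cryptography, far from the optimal rate. Bounded independence protects against $\ell$ output bits that each depend on $w$ ciphertext bits, but this argument needs $\ell w<n$. Encodings based on parity protect against constant-depth circuits, but only with a sublinear number of output bits [13, 14, 9]. To our knowledge, no explicit unconditional scheme of optimal rate was known even for channels in which each output bit is an arbitrary function of a constant number of input bits.

**Our result.** The following is a special case of Theorem 5.7.

> Let $\mathsf{ChR}$ be a binary-input symmetric memoryless channel of capacity $C_R$. Fix $C_A<C_R$ and an efficiently computable $\ell=C_An+o(n)$. There is an explicit polynomial-time scheme of rate $C_R-C_A$ with negligible decryption error. It has negligible ds advantage against every family of $(\ell,\mathrm{negl})$-bounded channels with $O(n)$ output bits that is of one of two kinds.
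>
> 1. *Local:* for every value of the noise, each output bit is determined by at most $n^{1-\gamma}$ adaptive probes to the ciphertext, for some constant $\gamma>0$.
> 2. *Constant-depth:* for every value of the noise, the output is computed by an AND/OR circuit of polynomial size and constant depth.

The scheme does not depend on the adversary's channel, on $\gamma$, or on the size and depth of the circuits. Its rate is the best possible even against one known memoryless channel of capacity $C_A$. The bound $n^{1-\gamma}$ cannot be raised to $n$, and the depth restriction cannot be dropped, because of the decrypting channel above.

Local channels include memoryless channels, symmetric or not. They include nonlinear interference along an arbitrary unknown graph of degree $n^{1-\gamma}$, and insertions, deletions and reorderings whose pattern is independent of the input. The noise behind these effects may have any joint distribution. The full theorem also allows a fixed linear map to be applied afterwards, and asks for boundedness only of the final output.

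**The scheme.** The sender picks a random string $R$ of slightly more than $\ell$ bits. She splits the message into short pieces $M[j]$ and forms blocks

$$Y_j=S_j\,\|\,\big(M[j]\oplus\mathsf{Ext}(R,S_j)\big),$$

where $\mathsf{Ext}$ is an extractor and the $S_j$ are fresh short seeds. The pads are those of the Nisan–Zuckerman generator [23]. She writes the blocks as the columns of a matrix and rotates each row by a random amount. She masks $R$, the rotations and the matrix with a string of bounded independence, and then applies the error-correcting code.

The proof replaces the blocks by uniform strings, one at a time. The obstacle is that the channel sees $S_j$, so what it leaks about $R$ may depend on the extractor's seed. We show that the channel can be simulated by a two-party protocol in which the holder of $Y_j$ sends far fewer bits than the length of $S_j$. The other party sends only $o(n)$ bits beyond its share of the channel's own output. The first bound lets the extractor work despite the dependence. The second means that the leakage is paid for once, with no factor for locality or depth, and this gives the optimal rate.

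**Related work.** Appendix A discusses neighbouring results and the origins of the techniques.

## 2 Preliminaries

**Basic notation.** Logarithms $\lg$ are to base two, $[t]=\{1,\dots,t\}$, and $x_+=\max(x,0)$. All random variables are discrete, and $\mathsf U_k$ is uniform on $\{0,1\}^k$. We use statistical distance in the form $\mathbf{SD}(P;Q)=\sum_x(P(x)-Q(x))_+$. A function is negligible if it is $n^{-\omega(1)}$.

**Extractors.** A function $\mathsf{Ext}:\{0,1\}^r\times\{0,1\}^s\to\{0,1\}^a$ is a *strong $(\kappa,\eta)$-extractor* if $(S,\mathsf{Ext}(R,S))$ is within distance $\eta$ of uniform whenever $R$ takes no value with probability above $2^{-\kappa}$ and $S$ is an independent uniform seed. Padding the seed or truncating the output preserves this property.

**Lemma 2.1 [16]** *There is a constant $c_1$ such that, whenever $c_1\lg(r/\eta)\le\kappa\le r$, there is an explicit polynomial-time strong $(\kappa,\eta)$-extractor on $r$-bit inputs with seed length at most $c_1\lg(r/\eta)$ and output length $\lfloor\kappa/2\rfloor$.*

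**Trees and circuits.** Our decision trees have leaves labelled by bits and never query a position twice on one path. Circuits have AND and OR gates of unbounded fan-in, applied to input bits and their negations. Size is the number of gates. A random string is *$\nu$-wise uniform* if any $\nu$ of its bits are uniform and independent. The path of a depth-$\nu$ decision tree has the same distribution on such a string as on a uniform one.

**Lemma 2.2 [8]** *There is a constant $c_2$ with the following property. If $\nu\ge(\lg(S/\eta))^{c_2d^2}$, then a circuit of depth $d$ and size $S$ accepts a $\nu$-wise uniform string and a uniform string with probabilities that differ by at most $\eta$.*

Let $F$ be a DNF whose terms are ordered, and suppose that some of its variables have been fixed. Its *canonical tree* repeats the following step. Select the first term not falsified by the values fixed or queried so far. If there is none, output 0. If all its variables are known, output 1. Otherwise query its unknown variables in order.

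**Lemma 2.3 [Switching lemma, 19, 25]** *There is a constant $c_3$ with the following property. Let $F$ have terms of width at most $w$. Leave each variable free independently with probability $q\le1/(c_3w)$, and fix the others uniformly. Then the canonical tree has depth more than $w$ with probability at most $2^{-w}$.*

**Protocols.** We use deterministic protocols between a *server* and a *client*, viewed as binary trees in the usual way. The input pairs that produce a given transcript form a product set. Some transcripts may be designated as aborting.

## 3 Encryption and Adversary Channels

**Encryption and security.** We use the definitions of [6]. An encryption function is a randomized map $\mathcal E:\{0,1\}^b\to\{0,1\}^n$, and its rate is $b/n$. The decryption error is the maximum over messages of the probability of decrypting incorrectly. The ds advantage is

$$\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf{Ch})=\max_{M_0,M_1}\mathbf{SD}\big(\mathsf{Ch}(\mathcal E(M_0));\mathsf{Ch}(\mathcal E(M_1))\big).$$

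A scheme is a family of encryption functions, and its rate is the limit of their rates.

**Bounded channels.** Let $\ell\ge0$ be an integer. A channel $\mathsf{Ch}$ is *$(\ell,\varepsilon)$-bounded* if, for all inputs $x_1,\dots,x_{2^\ell}$ and every function $\mathcal A$,

$$\Pr[\mathcal A(\mathsf{Ch}(x_I))=I]\le\varepsilon,\qquad I\text{ uniform on }[2^\ell].$$

A channel with $\ell_0$ output bits is $(\ell_0+a,2^{-a})$-bounded for every integer $a\ge0$.

A memoryless channel with finite alphabets and capacity $C$, used $n$ times, is $(\ell,2^{-\Omega(n^{1/3})})$-bounded for $\ell\ge Cn+n^{2/3}$. Indeed, let $W$ be its transition law and $Q$ its capacity-achieving output distribution. By Hoeffding's inequality, on any input $x$ the output $z$ satisfies $W^n(z|x)\le2^{Cn+n^{2/3}/2}Q^n(z)$ except with probability $2^{-\Omega(n^{1/3})}$. Outputs satisfying this contribute at most $2^{-n^{2/3}/2}$ to the success probability.

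For channels with memory, a bound on Shannon capacity would not be enough. Such a bound permits the channel to reveal everything with constant probability.

**Lemma 3.1** *Let $\mathsf{Ch}$ be $(\ell,\varepsilon)$-bounded, and let $(R,X)$ be jointly distributed with $R$ uniform on $\{0,1\}^r$. If the sets $\mathrm{List}(z)\subseteq\{0,1\}^r$ have size at most $2^{r-\ell-1}$, then $\Pr[R\in\mathrm{List}(\mathsf{Ch}(X))]\le2\varepsilon$.*

**Proof:** Draw $2^\ell$ independent copies $(R_i,X_i)$ and use the $X_i$ as a code. Decode $z$ to the least $i$ with $R_i\in\mathrm{List}(z)$. When $X_I$ is sent, the other $R_i$ are uniform and independent of $R_I$ and of the output. With probability at least $1/2$ none of them is in the list. So the average success probability is at least half the probability in the statement, and some fixed code does as well. ∎

**Local and constant-depth channels.** Fix a countable abelian group $\Gamma$ and elements $g_1,\dots,g_m\in\Gamma$. We consider channels of the form

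$$\mathsf{Ch}(x)=g_0+\sum_{i=1}^m f_i(x)\,g_i. \tag{1}$$

Here the $f_i$ are Boolean functions and $g_0\in\Gamma$. The tuple $\omega=(g_0,f_1,\dots,f_m)$ is the *noise*. It is independent of the input and otherwise has an arbitrary distribution.

- The channel is *$(m,w)$-local*, where $w\ge1$, if every $f_i$ always has a decision tree of depth at most $w$.
- It is an *$(m,d,S)$-circuit channel* if $(f_1,\dots,f_m)$ is always computed by a circuit of depth at most $d$ and size at most $S$.

The basic case takes $\Gamma=\mathbb Z_2^m$, $g_0=0$ and the unit vectors as $g_i$. The output is then $(f_1(x),\dots,f_m(x))$. The general form allows, for example, a dense linear filter with additive noise after a nonlinear front end.

## 4 Replacing One Block

This section provides two tools. The first shows that a padded block can be replaced by a uniform one if the adversary's view has a suitable protocol. The second gives such a protocol for decision trees. The protocols occur only in the analysis.

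**From protocols to indistinguishability.** Let the server hold $A$ and the client hold $Y\in\{0,1\}^B$, and let $F(A,Y)\in\Gamma$. A protocol *splits* $F$ if there are functions $\phi,\psi$ such that

$$F(A,Y)=\phi(\pi,A)+\psi(\pi,Y)$$

whenever the transcript $\pi$ on $(A,Y)$ is not aborting. Neither summand has to be communicated.

**Lemma 4.1 [Replacement]** *Let $A$ be a random variable that determines an $r$-bit string $R$. Let $\mathsf{Ext}:\{0,1\}^r\times\{0,1\}^s\to\{0,1\}^{B-s}$ be a strong $(\kappa-1,\eta)$-extractor, and fix $M\in\{0,1\}^{B-s}$. Let $Y^0\in\{0,1\}^B$ and $S\in\{0,1\}^s$ be uniform and independent of $A$, and put $Y^1=S\|(M\oplus\mathsf{Ext}(R,S))$.*

*Suppose that a protocol splits $F$ using at most $J$ bits, of which the client sends at most $K$. Then there are sets $\mathrm{List}(z)$ of size at most $2^{J+B+\kappa}$ such that*

$$\mathbf{SD}(F(A,Y^0);F(A,Y^1))\le\Pr[\text{abort on }(A,Y^0)]+2\Pr[R\in\mathrm{List}(F(A,Y^0))]+2^K\eta.$$

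Both probabilities on the right concern the uniform block $Y^0$.

**Proof:** The inputs producing a non-aborting transcript $\pi$ form a set $\mathcal A_\pi\times\mathcal Y_\pi$. For $v=(\pi,z)$ put

$$\mathcal A_v=\{a\in\mathcal A_\pi:\phi(\pi,a)=z\},\qquad\mu_v=\Pr[A\in\mathcal A_v].$$

We consider only $v$ with $\mu_v>0$. A fixed server input is consistent with at most $2^K$ transcripts, and with one $z$ for each of them. Hence

$$\sum_v\mu_v\le2^K. \tag{2}$$

Condition on $A\in\mathcal A_v$. Let $H_v$ be the set of values of $R$ with conditional probability above $2^{-\kappa}$, so that $|H_v|\le2^\kappa$. Let $\beta_v$ be the conditional probability that $R\in H_v$, and let $P_v$ be the conditional distribution of $Y^1$. We claim that

$$\sum_{y\in\mathcal Y_\pi}\big(2^{-B}-P_v(y)\big)_+\le2\beta_v|\mathcal Y_\pi|2^{-B}+\eta. \tag{3}$$

This is trivial if $\beta_v>1/2$. Otherwise, condition further on $R\notin H_v$. No value of $R$ then has probability above $2^{1-\kappa}$, so the resulting distribution $P'_v$ of $Y^1$ is within $\eta$ of uniform. Since $P_v\ge(1-\beta_v)P'_v$,

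$$\big(2^{-B}-P_v(y)\big)_+\le\beta_v2^{-B}+\big(2^{-B}-P'_v(y)\big)_+.$$

Summing over $y\in\mathcal Y_\pi$ proves (3).

Let the *outcome* of a run be $(\pi,\phi(\pi,A),Y)$ if it does not abort, and $(\bot,F(A,Y))$ if it does. The outcome determines $F(A,Y)$. For $y\in\mathcal Y_\pi$, the outcome $(v,y)$ has probability $\mu_v2^{-B}$ under $Y^0$ and $\mu_vP_v(y)$ under $Y^1$. By (2) and (3), the distance between the two outcomes is at most

$$\Pr[\text{abort on }(A,Y^0)]+2\sum_v\mu_v\beta_v|\mathcal Y_\pi|2^{-B}+2^K\eta.$$

The sum is the probability that the run on $(A,Y^0)$ has an outcome $(v,y)$ with $R\in H_v$. In that event $R\in\mathrm{List}(F(A,Y^0))$, where

$$\mathrm{List}(z)=\bigcup_{\pi}\ \bigcup_{y\in\mathcal Y_\pi}H_{(\pi,\,z-\psi(\pi,y))}$$

and undefined sets $H_v$ are taken to be empty. There are at most $2^J$ transcripts, which gives the size bound. ∎

**A protocol for decision trees.** Suppose that the server's input determines either the symbol $\bot$ or $m$ decision trees on $Y$. In the second case suppose that $F=g_0+\sum_i f_i(Y)g_i$, where the $i$-th tree computes $f_i$ and the server knows $g_0$.

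The protocol has integer parameters $h,c\ge1$ and a threshold $\theta\ge1$. The server first announces whether it holds $\bot$, and if so the protocol aborts. After that, the client reveals coordinates of $Y$ over a number of rounds, and the server substitutes the revealed values into its trees. A tree is *open* if it has not been reduced to a leaf. Each round is of one of two types.

1. If some coordinate is at the root of more than $\theta$ open trees, the server names the first such coordinate and the client reveals its value.
2. Otherwise there are at most $\theta B$ open trees. The server sends the index of each one and its nodes down to depth $c$. The client follows each tree for at most $c$ queries. If all reach leaves, it says so and the protocol ends. If not, it takes the first unfinished tree and reveals the $c$ coordinates queried there, with their values.

The protocol aborts after $h$ rounds of type 1 or $h$ unsuccessful rounds of type 2.

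Let $Q_i$ be the set of coordinates that the original $i$-th tree queries on $Y$. For $a\ge1$, let $N_a$ count the sequences $((i_1,V_1),\dots,(i_h,V_h))$ in which the $V_x$ are pairwise disjoint sets of size $a$ and $V_x\subseteq Q_{i_x}$ for all $x$. Put

$$\Phi=N_1/\theta^h+N_c.$$

**Lemma 4.2 [Tree protocol]** *The protocol splits $F$. The client sends $O(hc\lg B)$ bits, and the total communication is $O(h\theta B(\lg m+2^c\lg B))$ bits. If the server holds trees and the protocol aborts, then $\Phi\ge1$.*

**Proof:** There are at most $h$ rounds of each type, which gives the communication bounds. At a successful end, the transcript and $Y$ determine the values of the open trees. Let $\psi$ be their contribution to $F$. The rest of $F$ is determined by the transcript and the server's input, and this is $\phi$.

No coordinate is revealed twice. A coordinate revealed in a round of type 1 lies in more than $\theta$ of the sets $Q_i$, so $h$ such rounds give $N_1\ge\theta^h$. An unsuccessful round of type 2 reveals $c$ coordinates of a single $Q_i$, so $h$ such rounds give $N_c\ge1$. ∎

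## 5 A DS-Secure Scheme for Local and Constant-Depth Channels

We first construct an encryption function with $k$-bit ciphertexts for a noiseless receiver. Error correction is added in Section 5.4. This order is possible because encoding short segments keeps a channel within our classes.

### 5.1 The PRM Construction

We call the construction **PRM**, for Pad, Rotate and Mask.

**Parameters.** Throughout, $k$ exceeds a sufficiently large absolute constant. Let $\lambda$ be a power of two and $\ell$ an integer with

$$2^{\sqrt{\lg k}}\le\lambda\le k^{1/12},\qquad 0\le\ell\le k-5k/\lambda. \tag{4}$$

In particular $\lg k\le\lg^2\lambda$. Set

$$e=\lceil\lg k\rceil,\qquad\nu=\lfloor k/\lambda^2\rfloor,\qquad\kappa=\lceil k/\lambda\rceil,\qquad s=\lambda^2,\qquad B=\lambda^3,$$

$$t=\left\lfloor\frac{k-\nu e-Be-\ell-2\kappa}{B}\right\rfloor,\qquad r=k-\nu e-Be-tB,\qquad b=t(B-s).$$

Let $t'$ be the largest power of two not exceeding $t$. Since $\nu e+Be+B=o(k/\lambda)$, we have $tB\ge k-\ell-3k/\lambda\ge2k/\lambda$. It follows that

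$$r\ge\ell+2\kappa,\qquad t'\ge k/\lambda^4,\qquad k-\ell-4k/\lambda\le b\le k-\ell. \tag{5}$$

Lemma 2.1 provides a strong $(\kappa-1,\eta)$-extractor $\mathsf{Ext}:\{0,1\}^r\times\{0,1\}^s\to\{0,1\}^{B-s}$ with $\eta=2^{-2\lambda^{3/2}}$.

The mask $G:\{0,1\}^{\nu e}\to\{0,1\}^k$ is a systematic Reed–Solomon encoding. Fix $\lceil k/e\rceil$ distinct points of $\mathrm{GF}(2^e)$. Read $u$ as the values, at the first $\nu$ points, of a polynomial of degree less than $\nu$. Then $G(u)$ lists its values at all the points, truncated to $k$ bits. Thus $G(u)$ begins with $u$, and it is $\nu$-wise uniform when $u$ is uniform.

**Encryption.** The function $\mathcal E=\mathbf{PRM}[k,\lambda,\ell]$ splits $M\in\{0,1\}^b$ into pieces $M[1],\dots,M[t]$ of $B-s$ bits. All its random choices are uniform and independent.

1. *Pad.* Choose $R\in\{0,1\}^r$ and $S_1,\dots,S_t\in\{0,1\}^s$. Let $Y_j=S_j\|(M[j]\oplus\mathsf{Ext}(R,S_j))$.
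2. *Rotate.* Choose $e$-bit integers $\sigma=(\sigma_1,\dots,\sigma_B)$. Form the $B\times t$ matrix with columns $Y_1,\dots,Y_t$, and rotate row $a$ cyclically by $\sigma_a\bmod t'$ places. Let $D$ be the result, written as a string.
3. *Mask.* Choose $u\in\{0,1\}^{\nu e}$ and return

$$X=G(u)\oplus\big(0^{\nu e}\,\|\,R\,\|\,\sigma\,\|\,D\big).$$

**Decryption.** Read $u$ from the start of $X$ and remove the mask. Read $R$ and $\sigma$, undo the rotations, and remove the pads. This gives the following.

**Lemma 5.1 [Correct decryption]** *Encryption and decryption take time polynomial in $k$, and decryption of $\mathcal E(M)$ always returns $M$.* ∎

### 5.2 Security against Local Channels

**The hybrids.** Fix a message $M$ and an $(\ell,\varepsilon)$-bounded channel $\mathsf{Ch}$ of the form (1) with $m\le k^2$. Define $X^{(j)}$ like $\mathcal E(M)$, but with $Y_{j+1},\dots,Y_t$ replaced by independent uniform strings. Then $X^{(t)}$ is distributed as $\mathcal E(M)$, and $X^{(0)}$ is uniform.

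Fix $j\in[t]$. Let $T\subseteq[k]$ be the set of positions that carry $Y_j$. It is determined by $\sigma$. In row $a$ it has one position, uniform in a fixed window $W_a$ of $t'$ positions, and the rows are independent.

Give $Y=Y_j$ to the client. Give the server

$$A=\big(R,\ \sigma,\ u,\ (Y_i)_{i\ne j},\ \omega,\ L\big),$$

where the blocks before $j$ are padded and those after $j$ are uniform. The auxiliary variable $L$ is used only in Section 5.3. It is sampled from $\sigma$ with fresh coins.

The pair $(A,Y)$ determines the string $X$ and the channel output $F(A,Y)$. The server knows $X$ outside $T$, and each bit of $X$ in $T$ is a bit of $Y$ xored with a bit that the server knows. In the notation of Lemma 4.1, with message piece $M[j]$, the variables $F(A,Y^0)$ and $F(A,Y^1)$ are distributed as $\mathsf{Ch}(X^{(j-1)})$ and $\mathsf{Ch}(X^{(j)})$.

A *tree assignment* maps each value of $A$ either to $\bot$ or to $m$ trees that compute $Y\mapsto f_i(X)$ correctly for every $Y$. Given one, we run the tree protocol with

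$$h=\lambda,\qquad c=\lg\lambda,\qquad\theta=k/\lambda^7.$$

Let $\alpha_j$ be its abort probability when $Y$ is uniform.

**Lemma 5.2** *For every tree assignment, $\mathbf{SD}(\mathsf{Ch}(X^{(j-1)});\mathsf{Ch}(X^{(j)}))\le\alpha_j+4\varepsilon+2^{-\lambda}$.*

**Proof:** By Lemma 4.2, the client sends $K=O(\lambda\lg^2\lambda)\le\lambda^{3/2}$ bits, so $2^K\eta\le2^{-\lambda}$. The total is $J=O(k\lg\lambda/\lambda^2)$ bits, so $J+B\le\kappa-1$. The lists of Lemma 4.1 therefore have size at most $2^{2\kappa-1}\le2^{r-\ell-1}$. Combine Lemmas 4.1 and 3.1. ∎

**Bounding the abort probability.** In both of our tree assignments, the server starts from trees of depth at most $w$ on positions of $X$ and substitutes what it knows. If $P_i$ is the set of positions that the $i$-th of these trees queries on $X$, then $Q_i$ corresponds to $P_i\cap T$.

Call a random set $T$ *$p$-spread* if $\Pr[V\subseteq T]\le p^{|V|}$ for every $V$. Suppose for the moment that the $P_i$ are fixed and that $T$ is $p$-spread. There are at most $(mw^a)^\lambda$ candidate sequences for $N_a$. Each involves $a\lambda$ distinct positions, so $\mathbf E[N_a]\le(m(wp)^a)^\lambda$. If $wp\le\lambda^{-3}$, then $(wp)^c\le2^{-3\lg^2\lambda}\le k^{-3}$. Hence

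$$mwp\le\theta/2\ \text{ and }\ wp\le\lambda^{-3}\quad\Longrightarrow\quad\mathbf E[\Phi]\le2\cdot2^{-\lambda}. \tag{6}$$

In the actual experiment the $P_i$ are not independent of $T$, because $X$ contains $\sigma$. The mask deals with this. Since $u$ is independent of all other choices,

$$X^{(j-1)}\text{ is }\nu\text{-wise uniform given any value of }(\sigma,\omega,L). \tag{7}$$

We compare with the *reference experiment*, in which $(\sigma,\omega,L)$ has the same distribution and $X$ is uniform and independent of it.

**Lemma 5.3** *If $\mathsf{Ch}$ is $(m,w)$-local with $w\le k/\lambda^{12}$ and $mw\le k^2/\lambda^{12}$, then some tree assignment has $\alpha_j\le2\cdot2^{-\lambda}$.*

**Proof:** For each $\omega$ fix depth-$w$ trees for the $f_i$, and let the server use these. Given $(\sigma,\omega)$, the quantity $\Phi$ is a linear combination of indicators, each determined by the paths of at most $\lambda$ trees on $X$. These trees together make at most $\lambda w\le\nu$ queries. By (7), $\mathbf E[\Phi]$ is the same as in the reference experiment.

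There, given $(X,\omega)$, the $P_i$ are fixed and $T$ is $p$-spread with $p=1/t'\le\lambda^4/k$. We have $mwp\le k/\lambda^8\le\theta/2$ and $wp\le\lambda^{-8}$. Apply (6), Lemma 4.2 and Markov's inequality. ∎

### 5.3 Security against Constant-Depth Channels

An output of a constant-depth circuit may depend on every input bit. We use a random restriction to turn the circuit into shallow trees. The restriction leaves $T$ free, so the server can carry it out alone.

Let $c_0$ be a sufficiently large absolute constant, and let $d\ge1$. In this subsection $\mathsf{Ch}$ is an $(m,d,2^\lambda)$-circuit channel with

$$\lambda^{c_0d^2}\le k,\qquad m\le k^2/\lambda^{c_0d^2}. \tag{8}$$

For each $\omega$ fix a circuit. By inserting gates of fan-in one, arrange it in layers $0,\dots,d$, with the literals in layer 0, the outputs in layer $d$, and wires only between consecutive layers. It now has at most $2^{2\lambda}$ gates. Put $w=3\lambda$ and $q=\lambda^{-2}$.

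**The restriction.** Let $L=(L_1,\dots,L_d)$, where $L_0=[k]$ and $L_i$ keeps each element of $L_{i-1}$ independently with probability $q$.

We couple $L$ with $T$ as follows. Independently for each row $a$, choose its position uniformly from $L_d\cap W_a$, or from $W_a$ if this intersection is empty. By symmetry the chosen position is uniform in $W_a$. The windows are disjoint, so the rows are independent. Thus $T$ has its correct distribution, and we may sample $L$ from its conditional distribution given $T$.

Call $L$ *good* if $|L_d\cap W_a|\ge t'q^d/2$ for all $a$. By (5) and (8), $t'q^d\ge\lambda^2$. A Chernoff bound gives

$$\Pr[L\text{ is not good}]\le B\exp(-\lambda^2/8)\le2^{-\lambda}. \tag{9}$$

Given a good $L$, we have $T\subseteq L_d$, and $T$ is $p$-spread with $p=2\lambda^{4+2d}/k$.

**The trees.** To each gate in layer $i$ we attach a tree of depth at most $w$ on the positions in $L_i$. It depends only on $\omega$, on $L_1,\dots,L_i$, and on $X$ outside $L_i$.

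- A literal gets its one-query tree.
- For an OR gate, form the DNF whose terms are the paths to 1-leaves in its children's trees, in lexicographic order. Fix the positions in $L_{i-1}\setminus L_i$ according to $X$ and take the canonical tree. Replace every internal node at depth $w$ by a leaf with the special label *cut*.
- For an AND gate, do the same with the paths to 0-leaves, and exchange the labels 0 and 1 in the result.

Let $\mathrm{Cut}$ be the event that some tree has a cut leaf. If it does not occur, then by induction each tree in layer $i$ computes its gate on every input that agrees with $X$ outside $L_i$. Whether or not it occurs, let $P_i$ be the set of positions queried on $X$ by the tree of the $i$-th output.

The next lemma is proved in Appendix B.

**Lemma 5.4** *Fix $\omega$ and $L$. As functions of $X$, the event $\mathrm{Cut}$ and every conjunction of conditions $v\in P_i$ have circuits of depth $O(d)$ and size at most $2^{\lambda^3}$.*

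**Lemma 5.5** *Under (8), some tree assignment has $\alpha_j\le5\cdot2^{-\lambda}$.*

**Proof:** If $L$ is not good, the server holds $\bot$. Otherwise $T\subseteq L_d$, so the server can construct all the trees. It holds $\bot$ if $\mathrm{Cut}$ occurs, and otherwise uses the trees of the outputs. This is a tree assignment, and Lemma 4.2 gives

$$\alpha_j\le\Pr[L\text{ is not good}]+\Pr[\mathrm{Cut}]+\mathbf E[\Phi\cdot1_{L\text{ good}}]. \tag{10}$$

Consider the reference experiment. The DNF of a gate in layer $i$ is determined by $\omega$, by $L_1,\dots,L_{i-1}$ and by $X$ outside $L_{i-1}$. Given these, it undergoes a random restriction as in Lemma 2.3. Hence $\Pr[\mathrm{Cut}]\le2^{2\lambda}2^{-w}=2^{-\lambda}$.

Given $(X,\omega)$ and a good $L$, the $P_i$ are fixed and $T$ is $p$-spread. By (8),

$$mwp/\theta=6m\lambda^{12+2d}/k^2\le1/2,\qquad wp=6\lambda^{5+2d}/k\le\lambda^{-3}.$$

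So (6) bounds the last term of (10) by $2\cdot2^{-\lambda}$ in the reference experiment.

To return to the actual experiment, fix $(\sigma,\omega,L)$. By Lemma 2.2, independence $\lambda^{O(d^2)}$ fools the circuits of Lemma 5.4 with error $2^{-2\lambda^2}$. For large enough $c_0$, this much independence is supplied by (7) and (8). Each of $N_1$ and $N_c$ is a sum of at most $(mk^c)^\lambda\le2^{\lambda^2}$ indicators of conjunctions covered by Lemma 5.4. As $\theta\ge1$, the last two terms of (10) change by at most $3\cdot2^{-\lambda^2}\le2^{-\lambda}$ in total. Adding (9) completes the proof. ∎

We can now state the main theorem.

**Theorem 5.6 [DS-security of PRM]** *Let $k$ be sufficiently large and let $\lambda,\ell$ satisfy (4). Then $\mathcal E=\mathbf{PRM}[k,\lambda,\ell]$ encrypts at least $k-\ell-4k/\lambda$ bits into $k$ bits. Let $\mathsf{Ch}$ be an $(\ell,\varepsilon)$-bounded channel on $\{0,1\}^k$ that is either*

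- *$(m,w)$-local with $w\le k/\lambda^{12}$ and $mw\le k^2/\lambda^{12}$, or*
- *an $(m,d,2^\lambda)$-circuit channel satisfying (8).*

*Then $\mathbf{SD}(\mathsf{Ch}(\mathcal E(M));\mathsf{Ch}(\mathsf U_k))\le\frac k2(\varepsilon+2^{-\lambda})$ for every $M$, and*

$$\mathbf{Adv}^{\rm ds}(\mathcal E;\mathsf{Ch})\le k\,(\varepsilon+2^{-\lambda}).$$

**Proof:** The message length is given by (5). By Lemmas 5.2, 5.3 and 5.5, the outputs on consecutive hybrids are within $4\varepsilon+6\cdot2^{-\lambda}$. There are $t\le k/\lambda^3\le k/12$ steps. The triangle inequality gives both bounds. ∎

### 5.4 Instantiating PRM

Let $\mathsf{ChR}$ be a memoryless channel with binary input and finite output alphabet. A *good code family of rate $\rho$* consists of polynomial-time encoders $\mathsf E_a:\{0,1\}^a\to\{0,1\}^{n_a}$ and polynomial-time decoders, with $a/n_a\to\rho$ and maximal error probability $2^{-a^{\Omega(1)}}$ over $\mathsf{ChR}$. The codes need not be linear. For symmetric $\mathsf{ChR}$, polar codes give such a family with $\rho$ equal to the capacity [17]. All message lengths are obtained by juxtaposing shorter codewords.

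**The scheme.** For each large $k$, let $\lambda=2^{\lceil\sqrt{\lg k}\rceil}$ and $a=\lambda/4$. Encrypt with $\mathbf{PRM}[k,\lambda,\ell]$. Cut the result into $a$-bit segments, padding the last with zeros, and encode each segment with $\mathsf E_a$. The ciphertext has $n=\lceil k/a\rceil n_a$ bits. The receiver decodes the segments and then decrypts.

**Theorem 5.7 [Secrecy capacity]** *Suppose that $\mathsf{ChR}$ has a good code family of rate $\rho$. Let $\ell=\ell(n)$ be computable in time polynomial in $n$, with $\ell/n\to C_A<\rho$. The scheme above is polynomial-time, has rate $\rho-C_A$, and has negligible decryption error.*

*Its ds advantage is negligible against every family of $(\ell,\varepsilon)$-bounded channels with negligible $\varepsilon$ that, for some constants $\gamma>0$ and $d$, are either*

- *$(m,w)$-local with $w\le n^{1-\gamma}$ and $mw\le n^{2-\gamma}$, or*
- *$(m,d,\mathrm{poly}(n))$-circuit channels with $m\le n^{2-\gamma}$.*

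*If $\rho$ is the capacity of $\mathsf{ChR}$ and $\ell\ge C_An+n^{2/3}$, then no scheme of higher rate has these decryption and security properties.*

**Proof:** We have $k/n\to\rho$ and $\lambda=k^{o(1)}$, so (4) holds for large $k$. The rate follows from (5). The decryption error is at most $k\,2^{-a^{\Omega(1)}}$. This is negligible because $a$ exceeds every power of $\lg k$.

Let $\mathsf{Ch}$ be the channel on $k$ bits that encodes the segments and then applies $\mathsf{ChA}$. It is $(\ell,\varepsilon)$-bounded, since a code for it gives a code for $\mathsf{ChA}$.

If $\mathsf{ChA}$ is $(m,w)$-local, then $\mathsf{Ch}$ is $(m,aw)$-local, because a probe can be answered by reading one segment. If $\mathsf{ChA}$ is a circuit channel, write each encoded bit and its negation as a DNF in the bits of its segment. This adds two layers and at most $k2^a+2n$ gates, so the size stays below $2^\lambda$. In both cases $\lambda=k^{o(1)}$ ensures that Theorem 5.6 applies for large $k$. Its bound $k(\varepsilon+2^{-\lambda})$ is negligible.

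For optimality, let the adversary see each output symbol of $\mathsf{ChR}$ independently with probability $C_A/\rho$, and an erasure otherwise. This channel is memoryless and has capacity $C_A$. It is therefore $(O(n),1)$-local and, by Section 3, $(\ell,\varepsilon)$-bounded with negligible $\varepsilon$. It is a degraded version of $\mathsf{ChR}$, and Wyner's theorem [29] gives secrecy capacity $(1-C_A/\rho)\rho=\rho-C_A$. Negligible ds advantage implies Wyner's secrecy condition [7]. ∎

### 5.5 Consequences and Limits

**Bounded leakage.** A function with $\ell_0$ output bits is $(\ell_0+\lambda,2^{-\lambda})$-bounded, so no noise is needed. Fix $\delta<1$ and take $\ell_0=\lfloor\delta k\rfloor$ and $\lambda$ as in Section 5.4. Then PRM is an explicit encoding of rate $1-\delta$ that hides every message from any $\delta k$ bits computed by polynomial-size constant-depth circuits, or by decision trees of depth $k^{1-\gamma}$.

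**Pseudorandomness.** With the same parameters and the message fixed, PRM uses $k-b=\delta k+o(k)$ random bits. By Theorem 5.6, it preserves the entire output distribution of every such function, up to negligible distance. It is thus a generator for non-Boolean distinguishers in the sense of [13]. Its seed length is optimal up to $o(k)$, since the function may copy $\delta k$ of its input bits.

**What is not covered.** The theorems do not cover general channels whose state remembers the entire past, or adversaries who choose each of $\Omega(n)$ probes on the basis of all earlier ones. They also do not cover general dense polynomial maps, or a code applied to the whole $k$-bit string at once. The parameters were chosen for simple proofs, and we make no claim about practical block lengths.

## References

[1] M. Ajtai and A. Wigderson. Deterministic simulation of probabilistic constant depth circuits. FOCS 1985.

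[2] B. Applebaum, S. Artemenko, R. Shaltiel and G. Yang. Incompressible functions, relative-error extractors, and the power of nondeterministic reductions. CCC 2015.

[3] M. Ball, D. Dachman-Soled, S. Guo, T. Malkin and L.-Y. Tan. Non-malleable codes for small-depth circuits. FOCS 2018.

[4] M. Ball, D. Dachman-Soled, M. Kulkarni and T. Malkin. Non-malleable codes for bounded depth, bounded fan-in circuits. EUROCRYPT 2016.

[5] M. Ball, S. Guo and D. Wichs. Non-malleable codes for decision trees. CRYPTO 2019.

[6] M. Bellare and S. Tessaro. Polynomial-time, semantically-secure encryption achieving the secrecy capacity. arXiv:1201.3160.

[7] M. Bellare, S. Tessaro and A. Vardy. Semantic security for the wiretap channel. CRYPTO 2012.

[8] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. J. ACM 57(5), 2010.

[9] A. Chattopadhyay and R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. FOCS 2012.

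[10] M. Cheraghchi, F. Didier and A. Shokrollahi. Invertible extractors and wiretap protocols. IEEE Trans. Inf. Theory 58(2), 2012.

[11] R. A. Chou. Explicit wiretap channel codes via source coding, universal hashing, and distribution approximation, when the channels' statistics are uncertain. arXiv:2002.01924.

[12] F. Davì, S. Dziembowski and D. Venturi. Leakage-resilient storage. SCN 2010.

[13] B. Dubrov and Y. Ishai. On the randomness complexity of efficient sampling. STOC 2006.

[14] S. Faust, T. Rabin, L. Reyzin, E. Tromer and V. Vaikuntanathan. Protecting circuits from leakage: the computationally-bounded and noisy cases. EUROCRYPT 2010.

[15] V. Guruswami and A. Smith. Optimal-rate code constructions for computationally simple channels. arXiv:1004.4017.

[16] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM 56(4), 2009.

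[17] V. Guruswami and P. Xia. Polar codes: speed of polarization and polynomial gap to capacity. IEEE Trans. Inf. Theory 61(1), 2015.

[18] E. Hänggi, I. Méndez Veiga and L. Wang. Security for adversarial wiretap channels. arXiv:2404.01760.

[19] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.

[20] M. Hayashi and R. Matsumoto. Construction of wiretap codes from ordinary channel codes. arXiv:1001.1197.

[21] R. Impagliazzo, R. Meka and D. Zuckerman. Pseudorandomness from shrinkage. FOCS 2012.

[22] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. JCSS 57(1), 1998.

[23] N. Nisan and D. Zuckerman. Randomness is linear in space. JCSS 52(1), 1996.

[24] R. Shaltiel and J. Silbak. Explicit list-decodable codes with optimal rate for computationally bounded channels. RANDOM 2016.

[25] N. Thapen. Notes on switching lemmas. Manuscript, 2009.

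[26] L. Trevisan and T. Xue. A derandomized switching lemma and an improved derandomization of AC⁰. CCC 2013.

[27] H. Tyagi and A. Vardy. Universal hashing for information theoretic security. arXiv:1412.4958.

[28] M. Wiese and H. Boche. Semantic security via seeded modular coding schemes and Ramanujan graphs. arXiv:1811.07798.

[29] A. D. Wyner. The wire-tap channel. Bell Syst. Tech. J. 54(8), 1975.

## A Related Work

**Wiretap codes.** Seeded modular schemes have one-shot guarantees for general channels, provided that the channel does not act on the seed [27, 28]. Chou [11] treats several models with uncertain channel statistics under strong secrecy. Hänggi, Méndez Veiga and Wang [18] analyze hashing-based schemes for channels with memory and adversarial influence, under symmetry conditions. In our setting the channel acts jointly on everything that is sent, including all seeds.

**Channels of low complexity.** Guruswami and Smith [15] and Shaltiel and Silbak [24] construct codes of optimal rate for computationally simple channels that introduce errors. Theorem 5.7 is a counterpart for secrecy. Encodings against bounded-length leakage by small circuits can be obtained from a long public random hash function [12]. Generators against such distinguishers, with nearly optimal seed length and inverse-polynomial error, follow from hardness assumptions [2]. These two results allow larger circuit classes than ours. Our scheme needs neither the public randomness nor the assumption.

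**Techniques.** Applying an extractor repeatedly to one source with fresh seeds is due to Nisan and Zuckerman [23]. Replacing input bits in stages under restrictions goes back to Ajtai and Wigderson [1]. Impagliazzo, Meka and Zuckerman [21] combine extractors with the short descriptions of restricted functions, and theirs is the closest precedent for our hybrid argument. Protocols in which one party may say much less than the other are studied in [22].

Hiding the description of a random set of positions by bounded independence is a method from non-malleable codes for local functions, small-depth circuits and decision trees [4, 3, 5]. Lemma 5.4 follows the idea of Trevisan and Xue [26] that small circuits can recognize the paths of a canonical tree.

What we add is the splitting protocol of Section 4 and its analysis. It charges the channel's output only for the information it can carry and charges $o(k)$ bits for everything else.

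## B Proof of Lemma 5.4

**Proof:** A *path* is a sequence of at most $w$ pairs, each consisting of a position and a value. There are at most $\Lambda=(2k+1)^w$ paths. For a gate $g$, a path $\alpha$ and a label $\beta\in\{0,1,\text{cut}\}$, let $\mathrm{Leaf}(g,\alpha,\beta)$ be the predicate of $X$ saying that $\alpha$ leads from the root of the tree of $g$ to a leaf labelled $\beta$. We compute these predicates layer by layer, allowing negation gates for now. In layer 0 they are constants.

Let $g$ be an OR gate in layer $i$. AND gates are treated symmetrically. For a path $\tau$, let $\mathrm{Alive}(g,\tau)$ say that $\tau$ is a term of the DNF of $g$ and agrees with $X$ outside $L_i$. This is the OR of $\mathrm{Leaf}(g',\tau,1)$ over the children $g'$, in conjunction with at most $w$ literals of $X$.

Along a path $\alpha$, the canonical procedure selects at most $w+1$ terms, since every selected term except the last causes a query. Fix $\alpha$, $\beta$ and a candidate sequence of selected terms. Whether this sequence, with the answers in $\alpha$, produces exactly the queries of $\alpha$ and then the label $\beta$ does not depend on $X$. Nor does the requirement that each selected term be consistent with the answers received before its selection. Discard the candidates that fail either test.

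The procedure follows a remaining candidate exactly when these conditions hold:

- Every selected term is alive.
- At each selection, no earlier term in the order is both alive and consistent with the answers received so far.
- If $\beta=0$, no term consistent with all of $\alpha$ is alive.

This is a conjunction of predicates $\mathrm{Alive}(g,\tau)$ and their negations. Thus $\mathrm{Leaf}(g,\alpha,\beta)$ is an OR of at most $(\Lambda+1)^{w+1}$ such conjunctions. Each layer adds constant depth, and the total number of gates is

$$2^{2\lambda}\Lambda^{O(w)}=2^{O(\lambda^2\lg k)}.$$

The event $\mathrm{Cut}$ is the OR of all predicates $\mathrm{Leaf}(g,\alpha,\text{cut})$. Let $g$ be the $i$-th output gate. The condition $v\in P_i$ is the OR, over all labels $\beta$ and all paths $\alpha$ containing position $v$, of the statement that $\mathrm{Leaf}(g,\alpha,\beta)$ holds and $X$ agrees with $\alpha$. There are at most $mk\le k^3$ such conditions, and a conjunction of them needs one more gate.

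Moving negations to the inputs at most doubles the size. Since $\lg k\le\lg^2\lambda$, the size is at most $2^{\lambda^3}$ for large $k$, and the depth is $O(d)$. ∎
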